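\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{flushleft}
{\Large\bf Brain-wide signal transmission requires criticality in linearized models with a reciprocal connectome and random local gains}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Simulations of whole brain models indicate that sensory signals travel best near a critical point. Whether criticality is needed is less clear, because non-normal networks can transmit signals far from any instability. We prove that it is needed for the linear response of a large class of models. The regions may contain arbitrary, mutually different circuits, and they exchange one signal each through an arbitrary symmetric connectome. We assume that the Jacobian is bounded and that the local recurrent gains have weak, independent Gaussian variability. With high probability, a stimulus can then reach $m$ regions at undiminished strength only if the distance to criticality is polynomially small in $m$. The response times of these regions must also grow at least as a power of their rank. Both statements hold throughout the subcritical range of the global coupling, even if the coupling is tuned after the gains are drawn. At fixed coupling we obtain a sum rule for response energies and autocorrelation times, with the optimal power of the spectral gap. The conclusion fails if either reciprocity or variability is removed. For directed and multichannel models, the corresponding bound holds for two-way transmission.

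\section{Introduction}

A sensory stimulus enters the cortex at a few sites and goes on to influence much of the brain. The timescales of neural activity lengthen from sensory to association areas~\cite{honey,murray}, and connectome-based models explain this hierarchy through gradients of local excitation and localized eigenmodes~\cite{chaudhuri,liwang}. A slow area is useful, however, only if the signal reaches it. Qi et al.~\cite{qi} simulated a mean field model of the human brain, built on an undirected connectome, and found that transmission and timescale diversity both peak near the onset of oscillation. They proposed criticality as the common mechanism. Li, Li and Wang~\cite{lilw} came to a similar conclusion in a model of the marmoset cortex.

These studies show that criticality helps in particular models. They leave open whether another choice of local circuits would do as well without it, and the need for criticality is disputed~\cite{sipling}. If the Jacobian is a normal matrix the answer is immediate, since the total response energy is bounded by the inverse spectral gap. Circuits of excitatory and inhibitory neurons are not normal, even on a symmetric connectome. Non-normal networks can amplify and relay signals while all their eigenmodes decay quickly~\cite{ganguli,goldman,murphy,baggio}, and this has been proposed as a mechanism of propagation between areas~\cite{joglekar}.

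Existing theory does not decide between these possibilities. Resolvent formulas and walk expansions describe the responses of a given heterogeneous network, with general guarantees for diagonally dominant positive systems and their perturbations~\cite{bao}. Random perturbations are known to reduce non-normality~\cite{banks,shah}. Those results perturb off-diagonal entries, and their bounds grow polynomially with the dimension, so they do not limit the number of regions that a signal can reach.

In this study, we prove that brain-wide transmission requires criticality in the linear response of every reciprocal model with bounded Jacobian and Gaussian variability in its local gains. Nothing is assumed about the topology of the connectome, the type of the local circuits, or the shape of the eigenmodes. The reason is that each region reached by the signal returns a small random echo to the source. By reciprocity, the echo is transmitted as well as the signal was, and a stable network cannot support many strong echoes unless they arrive slowly. This resembles the onset of lasing in an amplifying medium with scatterers~\cite{letokhov}. To turn it into a proof, we combine Kane's strong anticoncentration of polynomials~\cite{kane} with the fractional moment estimate of Aizenman and Molchanov~\cite{am}.

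\section{Results}

\subsection{Linear response of a whole brain model with variable local gains}

Consider $n$ regions near a fixed point. The state $x_v$ of region $v$ is a vector of any dimension, which may include firing rates, synaptic variables and adaptation currents. The region sends out a scalar signal $y_v$. A stimulus $I(t)$ is applied to a source region $s$, and the deviations from the fixed point obey
\begin{equation}\label{eq:model}
\frac{dx_v}{dt}=A_vx_v+b_v\Big(a_vy_v+\gamma\sum_uW_{vu}y_u+\mathbf 1_{v=s}\,I(t)\Big),\qquad y_v=c_v^{\top}x_v .
\end{equation}
Here $(A_v,b_v,c_v)$ describes the local circuit, $W$ is the connectome, and $\gamma\in[0,1]$ is the global coupling strength. We call the model \emph{reciprocal} if $W=W^{\top}$. Factors that multiply the rows or columns of a symmetric connectome, such as a normalization by in-degree, can be absorbed into $b_v$ and $c_v$. The local circuits may depend on $\gamma$, as they do when the fixed point moves with the coupling.

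The numbers $a_v$ represent variability in the local recurrent gains. Unless stated otherwise, they are independent $\mathcal N(0,\sigma^2)$ variables with $0<\sigma\le1$, drawn once for all $\gamma$. They act on deviations and so leave the fixed point in place. Any other heterogeneity that is independent of $a=(a_v)$ can be included in the circuits and the connectome.

Equation~\eqref{eq:model} has the general form
\begin{equation}\label{eq:general}
\frac{dx}{dt}=Jx+b_sI(t),\qquad y=Cx,\qquad J=J_0(\gamma)+B(\gamma)\diag(a)\,C(\gamma),
\end{equation}
where $B$ has columns $b_v$ and $C$ has rows $c_v^\top$, extended by zeros to the full state space. We use the following boundedness condition, in which $U$ is a fixed complex neighborhood of $[0,1]$ and $M\geq1$ is fixed.
\begin{quote}
(B) The matrices $J_0,B,C$ are analytic in $\gamma\in U$. The operator norms of $J,B,C$ are at most $1$ on $[0,1]$ and at most $M$ on $U$.
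\end{quote}
The bound on $[0,1]$ fixes the units of time and activity. If the matrices are at most quadratic in $\gamma$, it implies the bound on $U=\{|\gamma|<2\}$ with an absolute $M$. Since $J$ is random, (B) is an event. It has probability tending to one as $n\to\infty$ if, for example, $B,C$ and $2J_0$ satisfy the bounds and $\sigma=1/\log n$. Throughout, $K$ and $\kappa$ denote positive constants that depend only on $U$ and $M$ and may change from line to line.

The response of region $u$ to an impulse at region $v$ is $h_{uv}(t)=c_u^\top e^{tJ}b_v$. The \emph{spectral gap} is $\alpha(\gamma)=-\max\Re\operatorname{spec}J$, and the model is stable when $\alpha>0$. For a stable model, the \emph{response energy} and \emph{response time} of region $v$ are
\[
E_v=\int_0^\infty h_{vs}(t)^2\,dt,\qquad
T_v=\min\Big\{T\ge1:\int_0^Th_{vs}(t)^2\,dt\ge\tfrac12E_v\Big\}.
\]
The energy $E_v$ is also the variance of $y_v$ under a unit white noise stimulus. A pulse such as that used in~\cite{qi} evokes an energy of at most $\|I\|_{L^1}^2E_v$. We measure the \emph{distance to criticality} by
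\[
\Delta(\gamma)=\min_{\gamma'\in[0,1]}\max\big\{|\gamma'-\gamma|,\ \alpha(\gamma')\big\}.
\]
Thus a change of at most $\Delta$ in the coupling produces an eigenmode whose decay rate is at most $\Delta$.

\subsection{Transmission forces criticality and a hierarchy of response times}

Our main result bounds transmission with no dependence on the number of regions, the connectome or the local circuits beyond condition (B).

\begin{theorem}\label{thm:main}
Consider a reciprocal model. Let $0<\delta<1$ and $\Lambda=K\sigma^{-4}\delta^{-5}$. Outside an event of probability at most $\delta$, condition \textup{(B)} implies the following, simultaneously for all $\gamma\in[0,1]$.
\begin{itemize}
\item[(a)] If $\Delta=\Delta(\gamma)>0$, then $\displaystyle\sum_vE_v^2\le\Lambda\,\Delta^{-16}$.
\item[(b)] If $\Delta>0$ and $d_v$ is the number of edges in a shortest path from $s$ to $v$, then
\[
E_v\le\Lambda^{1/2}\Delta^{-8}e^{-\Delta d_v/32}.
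\]
\item[(c)] If $\gamma$ belongs to a subinterval of $[0,1]$ of length $\ell>0$ on which the model is stable, then
\[
\sum_{v:\,T_v\le T}E_v^2\le\Lambda\,\ell^{-5}\,T^{12}\qquad\text{for every }T\ge1 .
\]
\end{itemize}
\end{theorem}

Suppose that $m$ regions receive an energy of at least $\eta$, and order their response times as $T_{(1)}\le\dots\le T_{(m)}$. Parts (a) and (c) give
\begin{equation}\label{eq:consequence}
\Delta\le\Big(\frac{\Lambda}{\eta^2m}\Big)^{1/16},\qquad
T_{(k)}\ge\Big(\frac{\eta^2\ell^5k}{\Lambda}\Big)^{1/12}\quad(1\le k\le m).
\end{equation}
For fixed $\eta$ and $\delta$, and variability as weak as $\sigma=n^{-o(1)}$, reaching a fixed fraction of the brain therefore requires $\Delta\le n^{-1/16+o(1)}$. Part (b) shows that the attenuation length, counted in edges, is at most $32/\Delta$.

If the model is stable on $[0,\gamma_c)$, part (c) applies on that whole interval with $\ell=\gamma_c$. The coupling may thus be tuned arbitrarily close to the critical point of the particular realization. Whenever the source itself responds in a bounded time, Eq.~\eqref{eq:consequence} forces the range of response times to grow as a power of $m$.

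The same conclusions hold for energies normalized by the source, as in~\cite{qi}, provided the source responds appreciably. For example, if $|h_{ss}(0)|=g>0$, then $|h_{ss}(t)|\ge g-(e^t-1)\ge g/2$ for $t\le g/4$, so that $E_s\ge g^3/16$.

\subsection{An optimal sum rule at fixed coupling}

Most of the large exponents in Theorem~\ref{thm:main} come from allowing $\gamma$ to depend on the gains. For a prescribed coupling we obtain a sharper law, which also involves autocorrelation times. Let $\rho_v(t)$ be the normalized autocorrelation function of $y_v$ under a white noise stimulus. Put $\tau_v=\int_{-\infty}^{\infty}\rho_v(t)^2dt$, with $\tau_v=0$ if $E_v=0$.

\begin{theorem}\label{thm:sum}
Consider a reciprocal model at a fixed coupling $\gamma$, and let $0<\delta<1$. Outside an event of probability at most $\delta$, if $\|J\|,\|B\|,\|C\|\le1$ and $\alpha>0$, then
\begin{align}
\sum_v(1+\tau_v)E_v^2&\le K\,\frac{1+E_s}{(\sigma\delta\alpha)^2}\,\log^6\frac{2}{\sigma\delta\alpha},\label{eq:sum}\\
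\sum_{v:\,T_v\le T}E_v^2&\le K\,\frac{1+E_s}{(\sigma\delta)^2}\,T^2\log^4(2T)\qquad\text{for every }T\ge1.\label{eq:sumT}
\end{align}
\end{theorem}

Suppose that $E_s$ is bounded below and that $m$ regions receive a fixed fraction of it. Up to logarithms and powers of $\sigma\delta$, the spectral gap is then at most $m^{-1/2}$, and the $k$-th fastest of these regions has a response time of at least $k^{1/2}$.

\begin{proposition}\label{prop:sharp}
There are reciprocal models with $n+1$ regions and $\sigma=1/\log n$ for which, with probability tending to one, \textup{(B)} holds and $\alpha(\gamma)\ge1/(2n)$ for all $\gamma\in[0,1]$, while at $\gamma=1$
\[
E_s\le K,\qquad\min_vE_v\ge\frac{\kappa}{\log^2n},\qquad\sum_v\tau_vE_v^2\ge\frac{\kappa n^2}{\log^4n}.
\]
\end{proposition}

The power $\alpha^{-2}$ in Eq.~\eqref{eq:sum} is therefore optimal. The example also shows that a gap of order $1/n$ suffices to reach all regions with only logarithmic attenuation.

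\subsection{Two-way transmission in models without reciprocity}

Directed connectomes are not reciprocal. Reciprocity can also fail when regions exchange several signals, as in the second-order model of~\cite{qi}, where both the mean and the variance of firing are transmitted. Such models are constrained through the \emph{round trip}
\[
r_v=h_{sv}*h_{vs},
\]
which is the signal sent from $s$ to $v$ and then back to $s$.

\begin{theorem}\label{thm:round}
Consider any system of the form~\eqref{eq:general}. Let $0<\delta<1$ and $\Lambda=K\sigma^{-4}\delta^{-5}$. Outside an event of probability at most $\delta$, condition \textup{(B)} implies
\[
\sum_v\int_0^\infty r_v(t)^2\,dt\le\Lambda\,\Delta(\gamma)^{-16}
\]
for every $\gamma\in[0,1]$ with $\Delta(\gamma)>0$.
\end{theorem}

Away from criticality, the source can therefore have a strong round trip with only a limited number of regions, whatever the architecture.

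\subsection{Reciprocity and variability are both needed}

Two control models show that neither hypothesis can be dropped from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:control}
For arbitrarily large $n$ there are models~\eqref{eq:model} with nonnegative $W$ that satisfy \textup{(B)}, have $\alpha(\gamma)\ge1/16$ for all $\gamma\in[0,1]$, and at $\gamma=1$ have $E_v\ge2$ and $T_v\le K\log n$ in every region. This is possible
\begin{itemize}
\item[(a)] with directed $W$ and $\sigma=1/\log n$, with probability tending to one;
\item[(b)] with symmetric $W$ and no variability, that is, $a=0$.
\end{itemize}
\end{proposition}

In the first model there is no return path. In the second the echoes cancel exactly, so that a reciprocal network behaves as a feedforward one. Both propositions are proved in the Supplementary Information.

\section{Discussions}

Simulations have suggested that criticality reconciles reliable transmission with diverse timescales~\cite{qi,lilw}. For reciprocal models with variable local gains, our results show that brain-wide transmission itself forces both near-critical dynamics and long response times. The argument never refers to the shape of the eigenmodes. This is consistent with the finding of~\cite{qi} that a timescale gradient can occur on an undirected connectome without localization.

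The results also show what a noncritical mechanism would need. Non-normal amplification within local circuits is not enough. A brain that transmits widely far from criticality must leave our hypotheses, for example through one-way effective connectivity, precisely coordinated local gains, or nonlinear events such as ignition. Theorem~\ref{thm:round} suggests a test of the first possibility, since both factors of a round trip can be measured by stimulating each of two regions and recording in the other. It follows too that a need for criticality found in a model with a symmetric connectome may reflect the symmetry of the data.

Our theorems concern small signals around a stable fixed point and do not cover the limit cycles of the supercritical regime. The timescale that they force to be long is the time needed to deliver an evoked response, which includes its latency. It differs from the envelope autocorrelation window of~\cite{qi}. The bounds are scaling laws, and the constants are too large to give numerical restrictions for a few hundred regions. Finally, the exponents in Theorem~\ref{thm:main} are not optimized. At fixed coupling, the best power of $1/\alpha$ for the unweighted sum $\sum_vE_v^2$ lies between one and two, and we have not determined it.

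\section{Methods}

Sections~\ref{sec:grad}--\ref{sec:uniform} apply to any system of the form~\eqref{eq:general}. Reciprocity is used only in Section~\ref{sec:energy}. At a given $\gamma$, we call the system \emph{normalized} if $\|J\|,\|B\|,\|C\|\le1$. In that case $\alpha\le1$.

\subsection{Round trips as the gradient of the source response}\label{sec:grad}

Since $\partial J/\partial a_v=b_vc_v^\top$, Duhamel's formula gives
\begin{equation}\label{eq:grad}
\frac{\partial h_{ss}(t)}{\partial a_v}
=\int_0^tc_s^\top e^{(t-t')J}b_v\;c_v^\top e^{t'J}b_s\,dt'=r_v(t).
\end{equation}
Differentiating the exponential series instead gives
\begin{equation}\label{eq:series}
r_v(t)=\sum_{j\ge1}\frac{t^j}{j!}\,r_{v,j},\qquad
r_{v,j}=\sum_{i=0}^{j-1}(c_s^\top J^ib_v)(c_v^\top J^{j-1-i}b_s).
\end{equation}
For a normalized system, the Cauchy--Schwarz inequality in $v$ yields
\begin{equation}\label{eq:coeff}
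|c_s^\top J^jb_s|\le1,\qquad\sum_v|r_{v,j}|\le j .
\end{equation}
Let $H_{uv}(z)=c_u^\top(z-J)^{-1}b_v$ be the Laplace transform of $h_{uv}$. For a normalized system,
\begin{equation}\label{eq:high}
\sum_v|H_{vs}(z)|^2\le(|z|-1)^{-2}\qquad(|z|>1).
\end{equation}

We divide time into windows indexed by $N\in\{1,2,4,\dots\}$, setting $\mathcal I_1=[0,1]$ and $\mathcal I_N=[N/2,N]$ for $N\ge2$. All sums over $N$ run over powers of two. Put
\[
S_N^2=\int_{\mathcal I_N}h_{ss}^2\,dt,\qquad R_N^2=\sum_v\int_{\mathcal I_N}r_v^2\,dt .
\]
We first bound $R_N$ by $S_N$, then bound $S_N$ using stability, and finally make the estimate uniform in $\gamma$.

\subsection{Anticoncentration for vector-valued polynomials}

Kane proved the scalar form of the next lemma, with $k^2$ in place of $k$~\cite[Lemma 9]{kane}. We follow his rotation argument and use Kolmogorov's classical weak-type argument for the one-dimensional step.

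\begin{lemma}\label{lem:anti}
Let $P$ be a polynomial on $\mathbb R^n$ of degree at most $k\ge1$ with values in a real Hilbert space, and write $\|\nabla P\|^2=\sum_v\|\partial_vP\|^2$. For every $\lambda>0$,
\[
\mathbb P\big(\sigma\|\nabla P(a)\|>\lambda k\|P(a)\|\big)\le K/\lambda .
\]
\end{lemma}

\begin{proof}
Let $q(\phi)$ be a nonzero real trigonometric polynomial of degree at most $k$. Factoring it and reflecting roots in the unit circle, we can write
\[
|q(\phi)|=\text{const}\cdot\prod_{j=1}^{m}|1-\zeta_je^{i\phi}|,\qquad|\zeta_j|\le1,\quad m\le2k.
\]
Hence $q'/q=\Im F(e^{i\phi})$ away from the zeros of $q$, where $F(w)=\sum_j(1-\zeta_jw)^{-1}$. In the unit disc $\Re F\ge0$, and $F(0)=m$. For $\mu>0$, the function $F/(F+\mu)$ is bounded and analytic in the disc. Its real part is nonnegative, and it is at least $1/2$ wherever $|F|\ge\mu$. By the mean value property, the fraction of angles with $|q'|>\mu|q|$ is at most $2m/(m+\mu)\le4k/\mu$. This is also true when $q\equiv0$.

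By scaling we may take $\sigma=1$. We may also replace the Hilbert space by the finite-dimensional span of the coefficients of $P$. Let $X,Y\in\mathbb R^n$, and $Z$ in that span, be independent standard Gaussian vectors. Apply the first paragraph to $q(\phi)=\langle Z,P(X\cos\phi+Y\sin\phi)\rangle$. The law of $(q(\phi),q'(\phi))$ does not depend on $\phi$, so
\begin{equation}\label{eq:scalar}
\mathbb P\big(|q'(0)|>\lambda k|q(0)|\big)\le4/\lambda .
\end{equation}

Now condition on $X$. The variable $q'(0)=\langle Z,\sum_vY_v\partial_vP(X)\rangle$ has second moment $\|\nabla P(X)\|^2$ and fourth moment at most $9\|\nabla P(X)\|^4$. By the Paley--Zygmund inequality, $|q'(0)|\ge\frac12\|\nabla P(X)\|$ with probability at least $1/16$. By Chebyshev's inequality, $|q(0)|>6\|P(X)\|$ with probability at most $1/36$. So if $\|\nabla P(X)\|>12\lambda k\|P(X)\|$, the event in Eq.~\eqref{eq:scalar} has conditional probability at least $1/16-1/36>1/30$. Therefore $\mathbb P(\|\nabla P(X)\|>12\lambda k\|P(X)\|)\le120/\lambda$.
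\end{proof}

\begin{lemma}\label{lem:echo}
Fix $\gamma$, $N$ and $0<\theta<1$. Outside an event of probability at most $\theta$, a normalized system satisfies
\[
R_N\le\frac{KN}{\sigma\theta}\,\big(S_N+e^{-N}\big).
\]
\end{lemma}

\begin{proof}
Regard $P(a)=\sum_{j\le10N}c_s^\top J^jb_s\,t^j/j!$ as an element of $L^2(\mathcal I_N)$. It is a polynomial in $a$ of degree at most $10N$. By Lemma~\ref{lem:anti}, $\|\nabla P\|\le KN(\sigma\theta)^{-1}\|P\|$ outside an event of probability at most $\theta$. If the system is normalized, Eqs.~\eqref{eq:grad}--\eqref{eq:coeff} show that $\big|\|P\|-S_N\big|$ and $\big|\|\nabla P\|-R_N\big|$ are both at most
\[
\sqrt N\sum_{j>10N}\frac{jN^j}{j!}\le N^{3/2}\sum_{i\ge10N}(e/10)^i\le e^{-N}.\qedhere
\]
\end{proof}

\subsection{Stability bounds the response of the source}

Averaging over the gain of the source bounds fractional moments of its transfer function, as in~\cite{am}. Stability makes the transfer function analytic in a half-plane, which turns this into a bound on energy.

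\begin{lemma}\label{lem:source}
Fix $\gamma$, $N$ and $0<\theta<1$. Outside an event of probability at most $\theta$, a normalized system with $\alpha>0$ satisfies
\[
S_N\le K\sigma^{-1}\theta^{-10/9}N^{5/8}e^{-\alpha N/4}.
\]
\end{lemma}

\begin{proof}
Let $p=9/10$ and $f=H_{ss}$. Condition on all gains except $a_s$, and let $f_0$ be the transfer function obtained by setting $a_s=0$. The rank-one perturbation formula gives $f=f_0/(1-a_sf_0)$. For all but finitely many $z$, it follows that either $f(z)=0$ or $|f(z)|\le|a_s-\Re(1/f_0(z))|^{-1}$. The density of $a_s$ is at most $1/\sigma$ and $p<1$, so the conditional expectation of $|f(z)|^p$ is at most $K\sigma^{-p}$.

For $\beta$ in the list $0,\frac1N,\frac2N,\frac4N,\dots,1$, define
\[
\Omega_\beta=\{z:-\beta<\Re z<-\beta+2/N,\ |\Im z|<3\},\qquad
V=N\sum_\beta\int_{\Omega_\beta}|f|^p\,dA .
\]
Each rectangle has area $12/N$. By Fubini's theorem and Markov's inequality,
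\begin{equation}\label{eq:V}
V\le K\sigma^{-p}\theta^{-1}\log(2N)
\end{equation}
outside an event of probability at most $\theta$.

Suppose that Eq.~\eqref{eq:V} holds and that the system is normalized and stable. Let $\beta$ be the largest number in the list with $\beta\le\alpha$. Either $\beta\ge\alpha/2$ or $\alpha N<1$, so $e^{-\beta N/2}\le Ke^{-\alpha N/4}$. The function $f$ is analytic for $\Re z>-\beta$, and $|f|^p$ is subharmonic there. Put $z_\omega=-\beta+1/N+i\omega$. For $|\omega|\le2$, the open disc of radius $1/N$ about $z_\omega$ lies in $\Omega_\beta$. Hence
\[
|f(z_\omega)|^p\le\frac{N^2}{\pi}\int_{|z-z_\omega|<1/N}|f|^p\,dA\le NV .
\]
A given point lies in these discs for a set of $\omega$ of length at most $2/N$. Integrating the first inequality therefore gives $\int_{-2}^2|f(z_\omega)|^pd\omega\le V$, and so
\[
\int_{-2}^2|f(z_\omega)|^2d\omega\le(NV)^{2/p-1}V=N^{11/9}V^{20/9}.
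\]
For $|\omega|>2$ we use Eq.~\eqref{eq:high}. Parseval's identity then yields
\[
\big\|e^{(\beta-1/N)t}h_{ss}\big\|_{L^2(0,\infty)}\le1+N^{11/18}V^{10/9}.
\]
On $\mathcal I_N$ the exponential weight is at least $e^{\beta N/2-2}$. The lemma follows from Eq.~\eqref{eq:V}, because $11/18<5/8$.
\end{proof}

Combining Lemmas~\ref{lem:echo} and~\ref{lem:source} gives the following statement for fixed $\gamma$ and $N$. Outside an event of probability at most $2\theta$, a normalized stable system satisfies
\begin{equation}\label{eq:fixed}
R_N\le K\sigma^{-2}\theta^{-19/9}N^{13/8}e^{-\alpha N/4}.
\end{equation}

\subsection{Uniformity in the coupling strength}\label{sec:uniform}

We use two classical facts from approximation theory~\cite{devore}. By Bernstein's theorem, a function that is analytic and bounded by $1$ on $U$ can be approximated on $[0,1]$ within $Ke^{-\kappa D}$ by a polynomial of degree at most $D$. By A.~A.~Markov's inequality, a polynomial $Q$ of degree at most $D$ satisfies $\sup_\Gamma\|Q'\|\le2D^2|\Gamma|^{-1}\sup_\Gamma\|Q\|$ on any interval $\Gamma$. Both hold for functions with values in a Hilbert space. For the first one truncates the Chebyshev series, and for the second one applies linear functionals.

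\begin{lemma}\label{lem:uniform}
Outside an event of probability at most $\delta$, condition \textup{(B)} implies the following. Let $\Gamma\subset[0,1]$ be any interval of length at least $\ell>0$ on which $\alpha>0$ and $\alpha\ge\varepsilon$, where $0\le\varepsilon\le1$. Then for all $\gamma\in\Gamma$ and all $N$,
\begin{equation}\label{eq:uniform}
R_N^2\le K\sigma^{-4}\delta^{-5}\,\ell^{-17/4}N^{47/4}e^{-\varepsilon N/2}.
\end{equation}
\end{lemma}

\begin{proof}
Under (B), Eq.~\eqref{eq:grad} and the Cauchy--Schwarz inequality give $\sum_v|r_v(t)|\le M^4te^{Mt}$ for complex $\gamma\in U$. The vector $(r_v)_v\in L^2(\mathcal I_N)^n$ is therefore an analytic function of $\gamma$ with norm at most $M^4N^{3/2}e^{MN}$. By Bernstein's theorem there is a polynomial $Q$ of degree at most $D=K_0N$ such that
\begin{equation}\label{eq:approx}
\big|\|Q(\gamma)\|-R_N(\gamma)\big|\le e^{-N}\qquad(0\le\gamma\le1).
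\end{equation}
The positive integer $K_0$ depends only on $U$ and $M$.

It suffices to treat $\ell\in\{1,\frac12,\frac14,\dots\}$. For each pair $(N,\ell)$, take the grid of multiples of $\ell/(4D^2)$ in $[0,1]$. It is deterministic and has at most $KN^2/\ell$ points. Apply Eq.~\eqref{eq:fixed} at every grid point with
\[
\theta=\frac{\kappa\,\delta\,\ell}{N^2\log^2(2N)\log^2(2/\ell)} .
\]
For small $\kappa$, the exceptional probabilities over all $N$, $\ell$ and grid points sum to at most $\delta$. Note that $19/9<17/8$ and $13/8+38/9<47/8$. Outside the exceptional events, every grid point in $\Gamma$ thus satisfies
\begin{equation}\label{eq:grid}
R_N\le K\sigma^{-2}\delta^{-19/9}\ell^{-17/8}N^{47/8}e^{-\varepsilon N/4}.
\end{equation}

Every point of $\Gamma$ lies within $\ell/(4D^2)$ of a grid point in $\Gamma$. Over that distance, Markov's polynomial inequality shows that $Q$ changes by at most $\frac12\sup_\Gamma\|Q\|$. Hence $\sup_\Gamma\|Q\|$ is at most twice the maximum of $\|Q\|$ over the grid points in $\Gamma$. By Eq.~\eqref{eq:approx} and $e^{-N}\le e^{-\varepsilon N/4}$, the bound~\eqref{eq:grid} extends to all of $\Gamma$ with a larger constant. Squaring it gives Eq.~\eqref{eq:uniform}.
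\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We have $\Delta=\Delta(\gamma)\le\alpha(\gamma)\le1$. The interval $\Gamma=\{\gamma'\in[0,1]:|\gamma'-\gamma|<\Delta\}$ therefore has length at least $\Delta$, and $\alpha\ge\Delta$ on it by the definition of $\Delta$. Apply Lemma~\ref{lem:uniform} with $\ell=\varepsilon=\Delta$. Since $\sum_NN^{47/4}e^{-\Delta N/4}\le K\Delta^{-47/4}$, we obtain for every $t_0\ge0$
\begin{equation}\label{eq:tail}
\sum_v\int_{t_0}^\infty r_v^2\,dt\le\sum_{N>t_0}R_N^2\le K\sigma^{-4}\delta^{-5}\Delta^{-16}e^{-\Delta t_0/4}.
\end{equation}
The theorem is the case $t_0=0$.
\end{proof}

\subsection{From round trips to response energy}\label{sec:energy}

Now let the model be reciprocal. Put $G(z)=\diag\big(c_v^\top(z-A_v)^{-1}b_v\big)$ and $\widetilde W=\gamma W+\diag(a)$. For large $|z|$, the transfer matrix is $H=\sum_{j\ge0}(G\widetilde W)^jG$, and each term is symmetric. Hence $h_{sv}=h_{vs}$, and the Laplace transform of $r_v$ is $H_{vs}^2$.

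Suppose that the system is normalized and stable, and let $\beta\ge0$. Parseval's identity gives
\begin{equation}\label{eq:fourth}
\|e^{-\beta t}r_v\|_{L^2}^2=\frac1{2\pi}\int_{\mathbb R}|H_{vs}(\beta+i\omega)|^4d\omega .
\end{equation}
Applying the Cauchy--Schwarz inequality on $|\omega|\le2$, we get
\begin{equation}\label{eq:energy}
\int_0^\infty e^{-2\beta t}h_{vs}^2\,dt\le\|e^{-\beta t}r_v\|_{L^2}+u_v,\qquad
u_v=\frac1{2\pi}\int_{|\omega|>2}|H_{vs}(\beta+i\omega)|^2d\omega .
\end{equation}
By Eq.~\eqref{eq:high}, $\sum_vu_v\le1$. The left side of Eq.~\eqref{eq:energy} equals $E_v$ when $\beta=0$. It is at least $e^{-2}E_v/2$ when $\beta=1/T$ and $T_v\le T$. Squaring and summing, we find for $T\ge1$
\begin{equation}\label{eq:reduce}
\sum_vE_v^2\le2+2\sum_NR_N^2,\qquad
\sum_{v:\,T_v\le T}E_v^2\le K+K\sum_Ne^{-N/T}R_N^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work outside the exceptional event of Lemma~\ref{lem:uniform}. Part (a) follows from Eqs.~\eqref{eq:tail} and~\eqref{eq:reduce}. For part (c), insert Eq.~\eqref{eq:uniform} with $\varepsilon=0$ into Eq.~\eqref{eq:reduce} and use $\sum_NN^{47/4}e^{-N/T}\le KT^{47/4}$.

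For part (b), let $d=d_v$, which we may assume to be finite. As in classical decay estimates for sparse matrices~\cite{demko}, we use that $c_v^\top J^jb_s=c_s^\top J^jb_v=0$ for $j<d$. By Eq.~\eqref{eq:series}, $r_{v,j}=0$ for $j\le2d$. For $t\le d/4$, Eq.~\eqref{eq:coeff} then gives
\[
|r_v(t)|\le\sum_{j>2d}j(e/8)^j\le K4^{-d}.
\]
Together with Eq.~\eqref{eq:tail} at $t_0=d/4$, this shows that $\|r_v\|_{L^2}^2\le K\sigma^{-4}\delta^{-5}\Delta^{-16}e^{-\Delta d/16}$. The Neumann series gives $|H_{vs}(i\omega)|\le2^{-d}/(|\omega|-1)$ for $|\omega|>2$, so $u_v\le4^{-d}$. Equation~\eqref{eq:energy} with $\beta=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Apply Lemmas~\ref{lem:echo} and~\ref{lem:source} for every $N$ with $\theta=\kappa\delta/\log^2(2N)$. Outside an event of probability at most $\delta$, a normalized stable system satisfies, for all $N$,
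\begin{equation}\label{eq:two}
R_N^2\le\frac{KN^2\log^4(2N)}{(\sigma\delta)^2}\big(S_N^2+e^{-2N}\big),\qquad
R_N^2\le K\sigma^{-4}\delta^{-5}N^4e^{-\alpha N/2}.
\end{equation}
We have $\sum_NS_N^2=E_s$ and $N^2\log^4(2N)e^{-N/T}\le KT^2\log^4(2T)$. The first bound and Eq.~\eqref{eq:reduce} therefore give Eq.~\eqref{eq:sumT}.

Next let $L=\log(2/(\sigma\delta\alpha))$ and $N_*=20L/\alpha$, so that $\log(2N_*)\le KL$. Using the first bound in Eq.~\eqref{eq:two} for $N\le N_*$ and the second for $N>N_*$,
\[
\sum_NR_N^2\le\frac{KL^6(1+E_s)}{(\sigma\delta\alpha)^2}+K\sigma^{-4}\delta^{-5}\alpha^{-4}e^{-5L}.
\]
The last term is at most $K$. The Fourier transform of $E_v\rho_v$ is $|H_{vs}(i\omega)|^2$, so Eq.~\eqref{eq:fourth} gives $\tau_vE_v^2=\|r_v\|_{L^2}^2$. Thus $\sum_v\tau_vE_v^2=\sum_NR_N^2$, and adding the first inequality of Eq.~\eqref{eq:reduce} proves Eq.~\eqref{eq:sum}.
\end{proof}

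\newpage
\begin{flushleft}{\Large\bf Supplementary Information}\end{flushleft}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{A network of resonators attains the sum rule}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let the source have $A_s=-1/4$ and $b_s=c_s=1$. Attach $n$ regions to it, each with
\[
A_v=\begin{pmatrix}-1/n&1/4\\-1/4&-1/n\end{pmatrix},\quad
b_v=\begin{pmatrix}0\\1\end{pmatrix},\quad
c_v=\begin{pmatrix}1\\0\end{pmatrix},\quad
W_{sv}=W_{vs}=w=\frac{\kappa_0}{\sqrt n\,\log n},
\]
where $\kappa_0$ is a small absolute constant. There are no other edges. With probability tending to one, all gains satisfy $|a_v|\le1/8$. Since $\|W\|=w\sqrt n$, condition (B) then holds for large $n$. With the gains included, the local transfer functions are
\[
g_s(z)=\frac1{z+1/4-a_s},\qquad
g_v(z)=\frac{1/4}{(z+1/n)^2+\omega_v^2},\qquad
\omega_v=\sqrt{\tfrac1{16}-\tfrac{a_v}4}\in\big[\tfrac16,\tfrac13\big].
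\]

Cover $[\frac16,\frac13]$ by consecutive intervals of length $1/n$. A given $\omega_v$ falls in a given interval with probability at most $K\log n/n$. By the Chernoff bound, with probability tending to one every interval contains at most $K\log n$ of the frequencies. For $\Re z\ge-1/(2n)$ we then have $|g_s(z)|\le K$ and
\[
\sum_{v\ne s}|g_v(z)|\le\sum_{v\ne s}\frac{K}{1/n+\big||\Im z|-\omega_v\big|}\le Kn\log^2n .
\]
For small $\kappa_0$, the loop gain $\Psi=\gamma^2w^2g_s\sum_{v\ne s}g_v$ therefore satisfies $|\Psi|\le1/2$ in this half-plane. The determinant of $z-J$ is $1-\Psi$ times the product of the local characteristic polynomials. None of these factors vanishes in the half-plane, so $\alpha(\gamma)\ge1/(2n)$.

At $\gamma=1$ we have $H_{ss}=g_s/(1-\Psi)$ and $H_{vs}=wg_vH_{ss}$. The first identity gives $\kappa\le E_s\le K$. The second gives $|H_{vs}(i\omega)|\ge\kappa wn$ for $|\omega-\omega_v|\le1/n$. Hence $E_v\ge\kappa w^2n$ and $\tau_vE_v^2=\frac1{2\pi}\int|H_{vs}(i\omega)|^4d\omega\ge\kappa w^4n^3$. Substituting $w$ and summing over $v$ proves the claim.
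\end{proof}

\section{Transmission far from criticality in two control models}

\begin{proof}[Proof of Proposition~\ref{prop:control}]
Take a complete binary tree with $n$ vertices and the source at the root. Each region has a scalar state, with $A_v=-1/8$ and $b_v=1$.

For (a), let $c_v=1$ and connect each parent to its children with weight $1/4$, with no reverse edges. With probability tending to one, all $|a_v|\le1/16$. The Jacobian is then triangular with diagonal entries in $[-3/16,-1/16]$, so $\alpha\ge1/16$. At $\gamma=1$, the response at depth $d$ is $4^{-d}$ times a convolution of $d+1$ decaying exponentials, and
\begin{equation}\tag{S1}\label{eq:tree}
\frac{(t/4)^d}{d!}e^{-3t/16}\le|h_{vs}(t)|\le\frac{(t/4)^d}{d!}e^{-t/16}.
\end{equation}

For (b), give every edge the weight $1/4$ in both directions and set $a=0$. Let $c_v=-1$ for right children and $c_v=1$ otherwise. Eliminating two sibling leaves from $z-J$ by a Schur complement changes the diagonal entry of their parent by a multiple of $c_{\rm left}+c_{\rm right}=0$. By induction from the leaves, $\det(z-J)=(z+1/8)^n$, so $\alpha=1/8$. The same elimination shows that the feedback from each pair of children cancels. At $\gamma=1$ we obtain $|h_{vs}(t)|=(t/4)^de^{-t/8}/d!$, which again satisfies Eq.~\eqref{eq:tree}.

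In both models $\|W\|\le3/4$, so $\|J\|\le1$ and (B) holds. The lower bound in Eq.~\eqref{eq:tree} gives
\[
E_v\ge\frac83\Big(\frac49\Big)^d\binom{2d}{d}\ge2,
\]
since the middle expression is smallest at $d=1$. The upper bound gives $|h_{vs}(t)|\le8^de^{-t/32}$. The energy remaining after time $K(d+1)$ is therefore at most $1$, and $T_v\le K\log n$.
\end{proof}

\end{document}
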